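\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CON}{\mathcal{CON}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Orthogonal approximations to complex symmetric tensors]{Symmetric completely orthogonal approximations to complex symmetric tensors of high order are almost optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much can be lost by requiring a completely orthogonal approximation of a complex symmetric tensor of high order $d$ to be symmetric. Call the decrease in squared error achieved by an approximation its gain. Let $R_d$ be the supremum, over all tensors, mode sizes and ranks, of the ratio between the optimal gain and the optimal symmetric gain. We prove that $R_d=1+\exp(-\Theta(\sqrt{d\log d}))$ as $d\to\infty$. Thus, in every sufficiently large order, Banach's theorem on symmetric rank-one approximations has no exact extension to higher rank over $\CC$, but it does extend with a stretched-exponentially small loss that is independent of the rank and the mode size. The almost optimal symmetric approximation is obtained by using one factor matrix of an optimal approximation in every mode.
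\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a symmetric tensor of order $d$. A standard way to compress $T$, or to extract components from it, is to solve
\begin{equation}\label{eq:problem}
\min\Big\{\Big\|T-\sum_{k=1}^r\sigma_k\,v_{k1}\otimes\dots\otimes v_{kd}\Big\|:\ v_{1j},\dots,v_{rj}\text{ orthonormal for each }j\Big\}.
\end{equation}
This is the completely orthogonal approximation problem \cite{kolda,chensaad}. In applications such as independent component analysis \cite{comon}, one imposes $v_{k1}=\dots=v_{kd}$, which replaces $d$ unknown frames by one. For $r=1$, Banach's theorem \cite{banach} says that this restriction costs nothing. Mickelin and Karaman \cite{mk} showed that it can cost something at higher rank.

Their counterexample for Equation~\eqref{eq:problem} is the real tensor of the cubic form $x_1x_2x_3$, with $r=3$. Over $\CC$, this tensor does have a symmetric optimal approximation, because all three vectors of the Fourier basis attain its spectral norm $3^{-3/2}$. Two questions therefore remain. Does Banach's theorem extend to Equation~\eqref{eq:problem} over $\CC$? If it does not, how large can the loss be? This article answers both questions for all sufficiently large $d$.

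\subsection{Related work}
Banach's theorem has been reproved in the settings of tensor approximation \cite{friedland} and quantum entanglement \cite{hubener}. For real tensors of order three, Li, Usevich and Comon \cite{luc} proved that the symmetric and unrestricted diagonalization problems are equivalent in mode size two, and gave a counterexample for larger mode sizes. Mickelin and Karaman \cite[Theorem~4.8]{mk} treated mode size two in every order. Jacobi-type algorithms for diagonalization by a unitary matrix are analyzed in \cite{ulc}.

Neven, Mathonet, G\"uhne and Bastin \cite{neven} showed that the overlap of two symmetric multiqubit states, maximized over local unitaries, is attained with equal unitaries. They asked what happens in higher local dimension.

Our question concerns a polarization constant on the unit ball of the operator norm. The general polarization bound, with a maximum modulus argument, gives only $R_d\le(d^d/d!)^2$, which grows exponentially. On a fixed finite-dimensional complex space, polarization constants grow subexponentially in $d$ \cite{dgr}, but that statement is not uniform in the space. We know of no earlier bound on $R_d$ that stays bounded as $d$ grows.

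\subsection{Contributions}
Let $R_d$ be the worst-case ratio of optimal to optimal symmetric gain over $\CC$, defined in Equation~\eqref{eq:Rd}. We prove that there are absolute constants $c,C>0$ such that, for all sufficiently large $d$,
\begin{equation}\label{eq:main}
1+e^{-C\sqrt{d\log d}}\le R_d\le 1+e^{-c\sqrt{d\log d}}.
\end{equation}
The upper bound needs no assumption on the rank, the mode size, the weights $\sigma_k$ or the approximation error. The lower bound is attained by explicit tensors whose mode size is polynomial in $d$. None of their optimal approximations of the corresponding rank is symmetric.

For the upper bound, we show that the modes of a maximizer interact only weakly, whereas symmetry of $T$ forces two different factor matrices to interact strongly. The exponent comes from the same balance in both bounds. A dependence of degree $m$ on directions spread over many columns has size $d^{-\Theta(m)}$, and it breaks symmetry only by acting across about $d/m$ dyadic scales. The two costs agree when $m$ is about $\sqrt{d/\log d}$.

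Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:aux} proves three auxiliary inequalities. Section~\ref{sec:main} states and proves the main results.

\section{Notation and definitions}\label{sec:notation}
All scalars are complex, and $\ii$ is the imaginary unit. We write $\langle x,y\rangle=y^*x$ and $|x|$ for the Euclidean norm. Tensors carry the Frobenius norm $\|\cdot\|$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms. A \emph{contraction} is a square matrix of operator norm at most one; every contraction is a convex combination of unitary matrices. We put $E_k=e_ke_k^*$ and $E_S=\sum_{k\in S}E_k$. The letter $C$ denotes absolute constants that may change from line to line.

A symmetric tensor $T\in S^d(\CC^n)$ is identified with the symmetric multilinear form $T(x_1,\dots,x_d)=\langle x_1\otimes\dots\otimes x_d,T\rangle$. As in \cite{mk}, $\CON_r$ is the set of approximants in Equation~\eqref{eq:problem}, where $r\le n$. The best coefficients for given frames are found by orthogonal projection. Hence the optimal squared error is $\|T\|^2-\|T\|_{\CON_r}^2$, where
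\[
\|T\|_{\CON_r}^2=\max\sum_{k=1}^r|T(v_{k1},\dots,v_{kd})|^2
\]
and the maximum is over $d$ orthonormal frames \cite{chensaad}. We write $\|T\|_{\CON_r,\mathrm{sym}}^2$ for the maximum over $d$ equal frames.

For $d\ge3$, the latter is the optimal gain over all symmetric members of $\CON_r$; see also \cite[Proposition~4.3]{mk}. Indeed, contracting such a member with $\overline{v_{k1}}$ in the first mode, or with $\overline{v_{kd}}$ in the last, gives a symmetric tensor. So $v_{k1},\dots,v_{kd}$ are parallel whenever $\sigma_k\neq0$. Define
\begin{equation}\label{eq:Rd}
R_d=\sup\Big\{\frac{\|T\|^2_{\CON_r}}{\|T\|^2_{\CON_r,\mathrm{sym}}}:\ 1\le r\le n,\ 0\ne T\in S^d(\CC^n)\Big\}.
\end{equation}

Finally, let $V=I-A+\ii B$ be a contraction, with $A,B$ Hermitian. Then $0\preceq A\preceq2I$ and $-I\preceq B\preceq I$. Expanding the products gives
\begin{equation}\label{eq:contr}
(I-V)^*(I-V)\preceq2A,\qquad(I-V)(I-V)^*\preceq2A,\qquad A^2+B^2\preceq2A.
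\end{equation}

\section{Functions with nonnegative real part}\label{sec:aux}
The first lemma collects classical facts. Part (1) is a form of Julia's lemma, and part (3) is a form of Laguerre's theorem on polar derivatives \cite{rs}.

\begin{lemma}\label{lem:pos}
Let $\Phi$ be a polynomial of degree at most $m\ge1$ with $\re\Phi\ge0$ on the unit circle, and put $a=\re\Phi(1)$. Then
\begin{enumerate}
\item $\re\Phi(0)\le2|\Phi'(1)|$ if $a=0$;
\item $a\le(m+1)\re\Phi(0)$;
\item $|\Phi'(1)|+\re\Phi'(1)\le ma$;
\item $\re\Phi(\zeta)\le2a+2m(|\Phi'(1)|+ma)|\zeta-1|^2$ for $|\zeta|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, $\re\Phi=|p|^2$ on the circle for a polynomial $p$ of degree at most $m$. Write $p=p(1)+(\zeta-1)\tilde p$, and let $\|\cdot\|_2$ be the normalized $L^2$ norm on the circle. Then $\re\Phi(0)=\|p\|_2^2$, which gives (2), and $|\tilde p|\le\sqrt m\,\|\tilde p\|_2$ on the circle.

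The polynomial $\Xi=\Phi-a-2\overline{p(1)}(\zeta-1)\tilde p$ has real part $|\zeta-1|^2|\tilde p|^2$ on the circle. Differentiating its Herglotz representation and passing radially to $1$ gives $\Xi'(1)=-2\|\tilde p\|_2^2$. Thus
\begin{equation}\label{eq:FR}
\Phi'(1)=2\overline{p(1)}\,p'(1)-2\|\tilde p\|_2^2,\qquad |\overline{p(1)}\,p'(1)|\le\sqrt{ma}\,\|\tilde p\|_2 .
\end{equation}
If $a=0$, then $\|p\|_2^2\le4\|\tilde p\|_2^2=2|\Phi'(1)|$, which is (1). For $|\omega|=1$, we have
\[
\re\big[(1+\omega)\Phi'(1)\big]\le2|1+\omega|\sqrt{ma}\,\|\tilde p\|_2-|1+\omega|^2\|\tilde p\|_2^2\le ma,
\]
which gives (3). Equation~\eqref{eq:FR} also yields $\|\tilde p\|_2^2\le|\Phi'(1)|+ma$, and (4) follows.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\Phi,\Psi$ be polynomials of degrees at most $M$ and $m$, respectively, where $M\ge48m\ge48$. If $|\Phi-\Psi|\le\re\Psi$ on the unit circle, then
\[
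(\im\Phi'(1))^2\le C\re\Phi(1)\,\big(M^2\re\Psi(1)+m|\Phi'(1)|\big).
\]
\end{lemma}
\begin{proof}
We use a weighted Bernstein inequality. If $\deg p\le M$ and $|p|\le A+B|\zeta-1|^s$ on the circle, with $s\in\{1,2\}$, then
\begin{equation}\label{eq:bern}
|p'(1)|\le12M(A+BM^{-s}).
\end{equation}
To see this, note that $p(\zeta)/(1+M(1-\zeta))^s$ is bounded by $A+BM^{-s}$ on the circle, and hence on the disc. The same holds with $\zeta^Mp(1/\zeta)$ in place of $p$. So $|p|\le12(A+BM^{-s})$ on $|\zeta-1|=1/M$, and Cauchy's estimate applies.

Put $a=\re\Psi(1)$. Lemma~\ref{lem:pos}(4) for $\Psi$ and Equation~\eqref{eq:bern} for $\Phi-\Psi$ give $|\Phi'(1)-\Psi'(1)|\le\frac12|\Psi'(1)|+25Ma$. Therefore $|\Psi'(1)|\le2|\Phi'(1)|+50Ma$, and on the circle
\[
0\le\re\Phi\le2\re\Psi\le4a+C\big(m|\Phi'(1)|+M^2a\big)|\zeta-1|^2.
\]
By Equation~\eqref{eq:bern} with $s=1$, the Fej\'er--Riesz factor $p$ of $\re\Phi$ satisfies $|p'(1)|^2\le C(M^2a+m|\Phi'(1)|)$. Take imaginary parts in Equation~\eqref{eq:FR} to finish.
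\end{proof}

The first step of the next proof is the second-order argument used by Haagerup for the noncommutative Grothendieck inequality \cite{haagerup}.

\begin{lemma}\label{lem:func}
Let $\beta,\psi$ be linear functionals on $\CC^{n\times n}$, with $\psi$ positive, and let $\mu\ge0$. Suppose that, for every contraction $V$, the numbers $z=\mu+\beta(V-I)$ and $Q=\re\psi(I-V)$ satisfy $|z|-\re z\le Q$. Then, for every contraction $V$ and $0<\sigma\le1$,
\[
|\re\beta(V-I)|\le C(\sigma\mu+Q/\sigma^2).
\]
\end{lemma}
\begin{proof}
The hypothesis implies $\re z\ge-Q/2$ and $(\im z)^2\le Q(Q+2\re z)$. Let $H$ be Hermitian. Taking $V=e^{\ii\tau H}$ and letting $\tau\to0$ gives
\begin{equation}\label{eq:f1}
|\re\beta(H)|\le\sqrt{\mu\,\psi(H^2)}.
\end{equation}
If $0\preceq H\preceq I$, taking $V=I-H$ and using Equation~\eqref{eq:f1} gives
\begin{equation}\label{eq:f2}
|\im\beta(H)|\le2\big(\psi(H)+\sqrt{\mu\,\psi(H)}\big).
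\end{equation}
If $-I\preceq H\preceq I$, take $V=I-H'\pm\ii H$, where $H'=I-\sqrt{I-H^2}\preceq H^2$. Then
\begin{equation}\label{eq:f3}
|\im\beta(H)|\le\mu+|\re\beta(H')|+\tfrac12\psi(H')\le2\big(\mu+\psi(H^2)\big).
\end{equation}

Now let $V=I-A+\ii B$. Then $\re\beta(V-I)=-\re\beta(A)-\im\beta(B)$, and $\psi(A^2+B^2)\le2Q$ by Equation~\eqref{eq:contr}. Split $B=B_0+B_+-B_-$ spectrally at $\pm\sigma$, so that $B_0/\sigma$ is a contraction and $0\preceq B_\pm\preceq B^2/\sigma$. Apply Equation~\eqref{eq:f1} to $A$, Equation~\eqref{eq:f2} to $B_\pm$, and Equation~\eqref{eq:f3} to $B_0/\sigma$. The claim follows because $\sqrt{\mu Q/\sigma}\le\sigma\mu+Q/\sigma^2$.
\end{proof}

\section{Symmetric approximations to complex symmetric tensors}\label{sec:main}
We now state the main results. The first allows a different form in each column.

\begin{theorem}\label{thm:sep}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and every $n$. Let $T_1,\dots,T_n$ be symmetric $d$-linear forms on $\CC^n$, and let $U_1,\dots,U_d$ maximize $\sum_k|T_k(U_1e_k,\dots,U_de_k)|$ over unitary matrices. Then, for some $i$,
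\[
\sum_k|T_k(U_ie_k,\dots,U_ie_k)|\ge\big(1-e^{-c\sqrt{d\log d}}\big)\sum_k|T_k(U_1e_k,\dots,U_de_k)|.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$, $1\le r\le n$ and $T\in S^d(\CC^n)$. If $Y=\sum_k\sigma_k\bigotimes_jv_{kj}$ solves Equation~\eqref{eq:problem}, then for some $i$ the symmetric tensor $Y_s=\sum_k\langle T,v_{ki}^{\otimes d}\rangle v_{ki}^{\otimes d}$ satisfies
\[
\|T-Y_s\|^2\le\|T-Y\|^2+e^{-c\sqrt{d\log d}}\,\|Y\|^2.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every sufficiently large $d$, there are $r\le d^{14}$ and a nonzero $T\in S^d(\CC^r)$ with
\[
\|T\|_{\CON_r}^2\ge\big(1+e^{-C\sqrt{d\log d}}\big)\|T\|_{\CON_r,\mathrm{sym}}^2 .
\]
In particular, no optimal approximation of $T$ in $\CON_r$ is symmetric.
\end{theorem}

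Since $\|Y\|=\|T\|_{\CON_r}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give Equation~\eqref{eq:main}. Theorem~\ref{thm:sep} with $T_k=|\sigma_k|T$ also applies to prescribed weights. For large $d$, it answers the question of \cite{neven} up to a factor $1-e^{-c\sqrt{d\log d}}$, in every local dimension, when one of the states has the form $\sum_k\sigma_ke_k^{\otimes d}$.

In the proofs, $d$ is always assumed sufficiently large, and
\[
m=\big\lceil\sqrt{d/\log d}\,\big\rceil,\qquad M=\big\lceil16\sqrt{d\log d}\,\big\rceil,\qquad\eps_0=e^{-\sqrt{d\log d}/30}.
\]

\subsection{The structure of a maximizer}
We work in the setting of Theorem~\ref{thm:sep} and scale the maximum to be one. By convexity in each argument,
\begin{equation}\label{eq:ball}
\sum_k|T_k(X_1e_k,\dots,X_de_k)|\le1\quad\text{for all contractions }X_1,\dots,X_d.
\end{equation}
Put $u_{jk}=U_je_k$. After changing the phases of the columns of $U_1$, we have $t_k:=T_k(u_{1k},\dots,u_{dk})\ge0$ and $\sum_kt_k=1$. Write $t(S)=\sum_{k\in S}t_k$ and
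\[
L(X_1,\dots,X_d)=\sum_kT_k(X_1e_k,\dots,X_de_k).
\]

Let $\ell_j(Z)$ be $L(U_1,\dots,U_d)$ with $Z$ substituted in mode $j$, and write $\ell_j(Z)=\sum_k\ell_{jk}(Ze_k)$. For $i\ne j$, let $L_{ij}(Z,W)$ be obtained by substituting $Z$ in mode $i$ and $W$ in mode $j$. The functional $\varphi_j(V)=\ell_j(U_jV)$ has norm one and $\varphi_j(I)=1$, so it is positive. It satisfies $\varphi_j(E_k)=t_k$. For a contraction $X$, define
\[
q_j(X)=1-\re\ell_j(X)=\re\varphi_j(I-U_j^*X)\ge0.
\]

If $\Omega$ is a diagonal contraction whose diagonal entries equal one outside $S$, then
\begin{equation}\label{eq:omega}
q_j(X\Omega)\le2q_j(X)+4t(S).
\end{equation}
This follows from $I-V\Omega=(I-V)+(I-\Omega)-(I-V)(I-\Omega)$ with $V=U_j^*X$, the Cauchy--Schwarz inequality for $\varphi_j$, and Equation~\eqref{eq:contr}.

Optimality controls each form $T_k$ on all unit vectors.

\begin{lemma}\label{lem:point}
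For every $k$ and all unit vectors $y_1,\dots,y_d$,
\[
|T_k(U_1y_1,\dots,U_dy_d)|\le2t_k+2\sum_j\varphi_j(y_jy_j^*).
\]
\end{lemma}
\begin{proof}
Put $P_j(\zeta)=I+(\zeta-1)y_jy_j^*$ and
\[
\Phi(\zeta)=1-L\big(U_1P_1(\zeta)(I+(\zeta-1)E_k),\,U_2P_2(\zeta),\dots,U_dP_d(\zeta)\big).
\]
Then $\re\Phi\ge0$ on the circle, $\Phi(1)=0$, and $-\Phi'(1)=t_k+\sum_j\varphi_j(y_jy_j^*)$. The matrices $U_j[P_j(0)(I-E_k)+y_je_k^*]$ are contractions. For these matrices, Equation~\eqref{eq:ball} gives $|T_k(U_1y_1,\dots,U_dy_d)|\le\re\Phi(0)$. Now apply Lemma~\ref{lem:pos}(1).
\end{proof}

\subsection{Weak interaction between modes}
We next bound the interaction of one mode with all the others, after removing a diagonal correction that accounts for the phases of the columns. We begin with projections.

\begin{lemma}\label{lem:proj}
Fix $i$ and orthogonal projections $\Pi_j$, $j\ne i$. Put $\lambda=\sum_{j\ne i}\varphi_j(\Pi_j)$ and $a_k=\sum_{j\ne i}(\Pi_j)_{kk}$. There are integers $b_k\ge0$ with
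\[
0\le a_k-b_k\le M,\qquad\sum_kb_kt_k\le(1+3/d)\lambda+2\eps_0,
\]
such that $\beta(Z)=\sum_{j\ne i}L_{ij}(Z,U_j\Pi_j)-\ell_i(Z\diag(b))$ has the following property. For every contraction $X$ and $0<\sigma\le1$, with $q=q_i(X)$,
\begin{align}
|\re\beta(X-U_i)|&\le C\big(\sigma(\lambda+\eps_0)+Mq/\sigma^2\big),\label{eq:rebeta}\\
|\im\beta(X-U_i)|&\le C\big(Mq+\sqrt{mq(\lambda+\eps_0)}\big).\label{eq:imbeta}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: each column has a narrow band of frequencies.}
Let $X$ be unitary and put $V=U_i^*X$. Let $g_k(\zeta)=\sum_{\nu=0}^{d-1}c_{k\nu}\zeta^\nu$ be the value of $T_k$ on $Xe_k$ in mode $i$ and on $U_jy_j$ in each mode $j\neq i$, where $y_j=e_k+(\zeta-1)\Pi_je_k$. Then $\sum_k|g_k|\le1$ on the circle. Set
\[
H_k=dt_k+\varphi_i(VE_kV^*)+\sum_{j\ne i}\varphi_j(\Pi_jE_k\Pi_j).
\]
If $|\zeta|^2=e^s$ with $s\ge-1$, then $|y_j|^2=1+(e^s-1)(\Pi_j)_{kk}\ge1/e$. Lemma~\ref{lem:point}, applied to the normalized vectors, and Cauchy's estimate give
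\begin{equation}\label{eq:coef}
|c_{k\nu}|\le C(1+e^s)H_k\exp\big(\tfrac12[a_k(e^s-1)-s\nu]\big).
\end{equation}

Let $S=\{k:a_k>d^{1/4}\}$. For $k\notin S$, put $b_k=0$ and call $c_{k\nu}$ \emph{negligible} if $\nu>m$. Taking $e^s=d^{1/8}$ shows that such coefficients are at most $H_ke^{-\sqrt{d\log d}/20}$ in modulus.

For $k\in S$, put $\delta_k=8\sqrt{a_k\log d}$ and $b_k=\lceil a_k-\delta_k\rceil\ge a_k/2\ge1$. Call $c_{k\nu}$ negligible if $|\nu-a_k|>\delta_k$. Take $s=\pm\delta_k/(2a_k)$, with the sign of $\nu-a_k$, and use $e^s-1\le s+s^2$. This bounds such coefficients by $CH_kd^{-8}$. The other coefficients have $0\le\nu-b_k\le2\delta_k\le M$.

We have $\sum_kH_k\le2d$. By Equation~\eqref{eq:contr}, also $\sum_{k\in S}H_k\le(d+2)t(S)+4q+\lambda$. If $\theta$ is the sum of the moduli of all negligible coefficients, it follows that
\[
2d^2\theta\le\eta+q,\qquad\text{where }\eta=\eps_0+(t(S)+\lambda)/d.
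\]
Note that $S$, $b$ and $\eta$ do not depend on $X$.

\emph{Step 2: truncation.}
Let $S'=\{k\in S:2\delta_k>m\}$, and set
\[
G_1=\sum_{k\notin S'}\zeta^{-b_k}g_k,\qquad G_2=\sum_{k\in S'}\zeta^{-b_k}g_k.
\]
Then $|G_1|+|G_2|\le1$ on the circle. In each term with a negligible coefficient, replace the monomial $\zeta^l$ by $1+l(\zeta-1)$. This produces polynomials $\tilde G_1,\tilde G_2$ of degrees at most $m$ and $M$, with unchanged values and derivatives at $1$. For $|l|\le d$ and $|\zeta|=1$,
\[
|\zeta^l-1-l(\zeta-1)|\le d^2|\zeta-1|^2=2d^2\re(1-\zeta).
\]
Consequently, the polynomials
\[
\Psi=1-\tilde G_1+(\eta+q)(1-\zeta),\qquad\Phi=\Psi-\tilde G_2
\]
satisfy $|\Phi-\Psi|\le\re\Psi$ on the circle, and in particular $\re\Phi\ge0$ there. Moreover, by Equation~\eqref{eq:omega},
\begin{equation}\label{eq:values}
\re\Phi(1)=q,\qquad\Phi'(1)=-\beta(X)-\eta-q,\qquad\re\Psi(1)\le2q+4t(S').
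\end{equation}

\emph{Step 3: the real part.}
Lemma~\ref{lem:pos}(3) now gives
\begin{equation}\label{eq:parab}
|\beta(X)+\eta|-\re(\beta(X)+\eta)\le(M+2)\,q_i(X).
\end{equation}
By convexity, this extends to all contractions $X$. At $X=U_i$, it shows that the real number $\mu=\beta(U_i)+\eta=\lambda-\sum_kb_kt_k+\eta$ is nonnegative. Hence $t(S)\le\sum_kb_kt_k\le\lambda+\eta$, which implies $t(S)\le2(\lambda+\eps_0)$ and $\eta\le3\lambda/d+2\eps_0$. This proves the bound on $\sum_kb_kt_k$ and gives $\mu\le2(\lambda+\eps_0)$. Lemma~\ref{lem:func}, applied to $V\mapsto\beta(U_iV)$ and $\psi=(M+2)\varphi_i$, yields Equation~\eqref{eq:rebeta}.

\emph{Step 4: the imaginary part.}
Let $X$ again be unitary. Equations~\eqref{eq:rebeta} and~\eqref{eq:parab} give $|\Phi'(1)|\le C(\lambda+\eps_0+Mq)$. For $k\in S'$ we have $b_k\ge d/(512\log^2d)$, so
\[
M^2t(S')\le C(\lambda+\eps_0)\log^3d\le m(\lambda+\eps_0).
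\]
Lemma~\ref{lem:two} and Equation~\eqref{eq:values} give Equation~\eqref{eq:imbeta}, since $\beta(U_i)$ is real. The left side of that inequality is convex in $X$ and the right side is concave, so it holds for all contractions.
\end{proof}

\begin{proposition}\label{prop:dec}
For every $0<\kappa<1$ there is $c>0$ such that the following holds for all $d$ sufficiently large in terms of $\kappa$, with $\eps=e^{-c\sqrt{d\log d}}$. Fix $i$ and contractions $W_j$, $j\ne i$, and put $Q=\sum_{j\ne i}q_j(W_j)$. There is a diagonal matrix $\Gamma=\diag(\Gamma_k)$ such that
\begin{enumerate}
\item $\big|\Gamma_k-\sum_{j\ne i}(\langle W_je_k,u_{jk}\rangle-1)\big|\le\kappa d$ for every $k$;
\item $\re\Gamma_k\le0$ for every $k$, and $\sum_kt_k|\re\Gamma_k|\le(1+\kappa)Q+\eps$;
\item for every contraction $X$,
\[
\Big|\re\Big[\sum_{j\ne i}L_{ij}(X-U_i,W_j-U_j)-\ell_i((X-U_i)\Gamma)\Big]\Big|\le\kappa\big(d\,q_i(X)+Q\big)+\eps.
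\]
\end{enumerate}
\end{proposition}
\begin{proof}
Write $U_j^*W_j=I-A_j+\ii B_j$. For $s>0$, apply Lemma~\ref{lem:proj} to the three families of spectral projections $1_{A_j>s}$, $1_{B_j>s}$ and $1_{-B_j>s}$. Mark the resulting objects by the superscripts $0$, $+$ and $-$. They are piecewise constant in $s$. We have
\[
A_j=\int_0^21_{A_j>s}\,ds,\qquad B_j=\int_0^1(1_{B_j>s}-1_{-B_j>s})\,ds.
\]
With $\lambda_s=\lambda^+_s+\lambda^-_s\le d$, Equation~\eqref{eq:contr} gives $\int_0^2\lambda^0_s\,ds=Q$ and $\int_0^1s\lambda_s\,ds\le Q$. Define
\[
\Gamma=-\int_0^2\diag(b^0_s)\,ds+\ii\int_0^1\diag(b_s^+-b_s^-)\,ds.
\]
We will take $c\le1/100$, so that $\eps_0\le\eps^2$. Statements (1) and (2) follow by integrating the bounds on $b_k$, since $3M\le\kappa d$.

The bracket in (3) equals the functional $-\int\beta_s^0\,ds+\ii\int(\beta_s^+-\beta_s^-)\,ds$ evaluated at $X-U_i$. Put $q=q_i(X)$. By Equation~\eqref{eq:rebeta}, the first integral contributes at most $C(\sigma Q+\eps_0+Mq/\sigma^2)$ to the real part. For the second, Cauchy--Schwarz on $[\eps,1]$ gives
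\[
\int_0^1\sqrt{\lambda_s}\,ds\le\eps\sqrt d+\sqrt{Q\log(1/\eps)}.
\]
Since $m\log(1/\eps)\le2cd$, Equation~\eqref{eq:imbeta} bounds the contribution of the second integral by
\[
C\big(Mq+\eps_0+d\eps^2+\sqrt c\,(dq+Q)\big).
\]
Choose $\sigma$ and $c$ small in terms of $\kappa$, and then take $d$ large.
\end{proof}

\subsection{Proof of the upper bound}
Symmetry of the forms $T_k$ has not been used so far. It enters through the polarization formula and the identity
\begin{equation}\label{eq:swap}
L_{ij}(Z,U_i-U_j)=\ell_j(Z)-\ell_i(Z).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\kappa\le10^{-3}$ be an absolute constant, to be fixed in Step 3, and take $\eps$ from Proposition~\ref{prop:dec}. The constants $C$ below do not depend on $\kappa$. Put
\[
Q_i=\sum_jq_j(U_i),\qquad\Delta=\frac1{d^2}\sum_iQ_i .
\]
We will show that $\Delta\le C\eps$ after a suitable choice of phases. We may replace $u_{jk}$ by $\omega_{jk}u_{jk}$, where $|\omega_{jk}|=1$ and $\prod_j\omega_{jk}=1$. This preserves $t_k$ and replaces $\ell_{jk}$ by $\bar\omega_{jk}\ell_{jk}$.

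\emph{Step 1: a first choice of phases.}
We have $\Delta=\sum_k(t_k-\rho_k)$, where $\rho_k=d^{-2}\re\sum_{i,j}\ell_{jk}(u_{ik})$. Choose the phases to maximize every $\rho_k$. The product constraint is immaterial here, since a common phase does not change $\rho_k$. Let $\Delta_*$ be the resulting minimal value of $\Delta$, and let $S_0=\{k:\rho_k<t_k/20\}$. We claim that
\begin{equation}\label{eq:S0}
t(S_0)\le40\kappa\Delta_*+21\eps.
\end{equation}

Let $F$ be the set of $k$ such that $|d^{-1}\sum_j\omega_ju_{jk}|\le1/3$ for all unimodular $\omega_1,\dots,\omega_d$. For independent random signs $\omega_j$, put $x_k=d^{-1}\sum_j\omega_ju_{jk}$. The polarization formula gives $t_k\le(d^d/d!)\,\mathbb E|T_k(x_k,\dots,x_k)|$. For $k\in F$, Lemma~\ref{lem:point} gives
\[
|T_k(x_k,\dots,x_k)|\le3^{2-d}\Big(2t_k+2\sum_j\varphi_j(U_j^*x_kx_k^*U_j)\Big).
\]
The $x_k$ are the columns of a contraction, so $\sum_kx_kx_k^*\preceq I$. Hence $t(F)\le18(d+1)(e/3)^d\le\eps$.

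Let $S=S_0\setminus F$. For $k\in S$, choose phases with $|d^{-1}\sum_j\omega_{jk}u_{jk}|>1/3$, and put $\omega_{jk}=1$ for $k\notin S$. For each $i$, apply Proposition~\ref{prop:dec} with $W_j=U_i\diag(\omega_{ik}\bar\omega_{jk})_k$ and $X=U_i(I-E_S)$. Here $q_i(X)=t(S)$, and $Q\le2Q_i+4d\,t(S)$ by Equation~\eqref{eq:omega}. Statements (1) and (3) give
\begin{multline*}
\re\sum_{k\in S}\sum_j\omega_{ik}\bar\omega_{jk}\ell_{jk}(u_{ik})\\
\ge\re\sum_{k\in S}t_k\sum_j\langle\omega_{ik}u_{ik},\omega_{jk}u_{jk}\rangle-6\kappa d\,t(S)-2\kappa Q_i-\eps.
\end{multline*}
Sum over $i$, divide by $d^2$, and use the maximality of $\rho_k$. We obtain
\[
t(S)/20\ge\sum_{k\in S}\rho_k\ge(1/9-6\kappa)\,t(S)-2\kappa\Delta_*-\eps,
\]
and Equation~\eqref{eq:S0} follows.

\emph{Step 2: a second choice of phases.}
Let $X=d^{-1}\sum_jU_j$, formed with the phases of Step 1. Now change the phases of the columns of the $U_j$ and of $X$ so that
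\[
p_{jk}:=\ell_{jk}(Xe_k)\ge0\quad\text{for all }j,k.
\]
The extra phase of $Xe_k$ allows us to keep the product constraint. The numbers $\rho_k$ and the set $S_0$ keep their values from Step 1, while all other quantities refer to the new phases. With $\bar p_k=d^{-1}\sum_jp_{jk}$, the triangle inequality gives $\bar p_k\ge\rho_k$. Therefore
\begin{equation}\label{eq:qbar}
\bar q:=\frac1d\sum_jq_j(X)=\sum_k(t_k-\bar p_k)\le\Delta_*\le\Delta.
\end{equation}

\emph{Step 3: $\Delta$ is small.}
For each $i$, apply Proposition~\ref{prop:dec} with $W_j=U_i$. Put $z_{ik}=1+\Gamma_k/d$ and $\gamma_{ik}=1-\re z_{ik}$. Statements (1) and (2) give
\[
|z_{ik}|\le2,\qquad0\le\gamma_{ik}\le3,\qquad G_i:=\sum_kt_k\gamma_{ik}\le(1+\kappa)Q_i/d+\eps.
\]
Define $N_i(Z)=d^{-1}\sum_j\ell_j(Z)-\ell_i(Z\diag(z_{ik})_k)$. By Equation~\eqref{eq:swap}, statement (3) gives
\begin{equation}\label{eq:N}
|\re N_i(X'-U_i)|\le\kappa\big(q_i(X')+Q_i/d\big)+\eps
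\end{equation}
for every contraction $X'$. For $X'=X$, direct substitution gives
\[
\re N_i(X-U_i)=Q_i/d-\bar q+q_i(X)-\Sigma_i,\qquad\Sigma_i=\sum_k\gamma_{ik}(t_k-p_{ik}).
\]
Averaging over $i$ and using Equation~\eqref{eq:qbar}, we find
\begin{equation}\label{eq:Delta}
\Delta\le2\kappa\Delta+\eps+\frac1d\sum_i\Sigma_i.
\end{equation}

To bound $\Sigma_i$, let $S_i=\{k:\gamma_{ik}>\sqrt\kappa\}$, so that $t(S_i)\le G_i/\sqrt\kappa$. With $V=U_i^*X$, we have $t_k-p_{ik}=\varphi_i((I-V)E_k)$. Thus $(t_k-p_{ik})^2\le t_k\varphi_i((I-V)E_k(I-V)^*)$. By Cauchy--Schwarz and Equation~\eqref{eq:contr}, the indices outside $S_i$ contribute at most
\[
\big(2\sqrt\kappa\,G_i\,q_i(X)\big)^{1/2}\le\kappa^{1/4}(G_i+q_i(X)).
\]

Next let $D$ be a diagonal contraction supported on $S_i$. Apply Equation~\eqref{eq:N} to $X(I-E_{S_i}+D)$ and to $X(I-E_{S_i})$, and subtract. Use Equation~\eqref{eq:omega} and $N_i(XD)=\sum_kD_{kk}(\bar p_k-z_{ik}p_{ik})$, and optimize over $D$. This gives
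\[
\mathcal E_i:=\sum_{k\in S_i}|\bar p_k-z_{ik}p_{ik}|\le2\kappa\big(2q_i(X)+4t(S_i)+Q_i/d\big)+2\eps.
\]
For $k\notin S_0$, we have $\bar p_k\ge t_k/20$, and hence $p_{ik}\ge t_k/40-\frac12|\bar p_k-z_{ik}p_{ik}|$. For $k\in S_0$, we use $\gamma_{ik}(t_k-p_{ik})\le3t_k$. Altogether,
\[
\Sigma_i\le\tfrac{39}{40}G_i+\kappa^{1/4}(G_i+q_i(X))+\tfrac32\mathcal E_i+3t(S_0).
\]
Insert this in Equation~\eqref{eq:Delta}, and use Equations~\eqref{eq:S0} and~\eqref{eq:qbar}. We obtain $\Delta\le(\frac{39}{40}+C\kappa^{1/4})\Delta+C\eps$. Fixing $\kappa$ small enough gives $\Delta\le C\eps$.

\emph{Step 4: using one factor in every mode.}
Choose $i$ with $Q_i\le d\Delta$, and put $\sigma=\eps^{1/3}$. Let $\Pi_j$ be the spectral projection of the unitary $V_j=U_j^*U_i$ for the eigenvalues at distance greater than $\sigma$ from $1$. Then $\sum_j\varphi_j(\Pi_j)\le2Q_i/\sigma^2$. The polynomials
\[
\Phi_1(\zeta)=1-L\big((U_j(I-\Pi_j+\zeta\Pi_j))_j\big),\qquad\Phi_2(\zeta)=1-L\big((U_j(I-\Pi_j+\zeta V_j\Pi_j))_j\big)
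\]
have nonnegative real part on the circle and agree at $0$. Lemma~\ref{lem:pos}(1) for $\Phi_1$ and Lemma~\ref{lem:pos}(2) for $\Phi_2$ give $\re\Phi_2(1)\le4(d+1)Q_i/\sigma^2$. Each argument of $L$ in $\Phi_2(1)$ is a unitary matrix within $\sigma$ of $U_i$ in operator norm. Hence
\[
1-\re L(U_i,\dots,U_i)\le d\sigma+Cd^2\eps/\sigma^2\le\eps^{1/4}.
\]
The sums in the theorem do not depend on column phases, so the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $T\ne0$. Optimality gives $|\sigma_k|=|T(v_{k1},\dots,v_{kd})|$ and $\sum_k|\sigma_k|^2=\|Y\|^2=\|T\|_{\CON_r}^2$. Put $T_k=|\sigma_k|T$ for $k\le r$ and $T_k=0$ for $k>r$, and extend the frames of $Y$ to unitary matrices. By Cauchy--Schwarz, these are maximizers in Theorem~\ref{thm:sep}, with value $\|Y\|^2$. That theorem and Cauchy--Schwarz give $\|Y_s\|\ge(1-e^{-c\sqrt{d\log d}})\|Y\|$ for some $i$. Since $\|T-Y_s\|^2-\|T-Y\|^2=\|Y\|^2-\|Y_s\|^2$, the claim follows with a smaller $c$.
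\end{proof}

\subsection{Tensors with no symmetric optimal approximation}
We first construct a polynomial of low degree that favors unequal arguments. We then embed it in a family of almost tied symmetric approximations.

For a polynomial $F$ of degree at most $d$, let $\check F$ be its polar form in $d$ arguments. This is the unique symmetric function that is affine in each argument and satisfies $\check F(Z,\dots,Z)=F(Z)$.

Put $K=\lceil24d/m\rceil$ and $N=m^2K$. Let $f_1,\dots,f_r\in\CC^N$ list the vectors $e_i$ and $(e_i+\omega e_j)/\sqrt2$, where $i\ne j$ and $\omega^{m+1}=1$, with the whole list repeated $d^{10}$ times. Then
\[
r\le d^{14},\qquad\eta:=N/r\le d^{-10},\qquad\eta\sum_lf_lf_l^*=I.
\]
We write $O_*(x)$ for a quantity bounded in modulus by $d^{Cm}x$.

\begin{lemma}\label{lem:gadget}
There are polynomials $G_1,\dots,G_r$ on $\CC^N$, of degree at most $2m$ and with total absolute coefficient sum $O_*(1)$, such that $F(Z)=\sum_lG_l(Zf_l)$ satisfies
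\begin{enumerate}
\item $\re F(Z)\le0$ for every contraction $Z$;
\item $\re\check F(Z_1,\dots,Z_d)\ge4^{-K}$ for some unitary $Z_1,\dots,Z_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_N$ list each of $2^{-1},\dots,2^{-K}$ exactly $m^2$ times. Put $y_i=1-Z_{ii}^m$ and
\[
F_0(Z)=-\sum_iv_i^2y_i+\frac1{16m^2}\Big(\sum_iv_iy_i\Big)^2.
\]
For a contraction $Z$ we have $0\le\re y_i\le2$, so
\[
\Big(\sum_iv_i\re y_i\Big)^2\le2\sum_iv_i\re y_i\sum_{j:\,v_j\le v_i}2v_j\le8m^2\sum_iv_i^2\re y_i.
\]
Thus $\re F_0(Z)\le-\frac12\sum_iv_i^2\re y_i$.

Obtain $F$ by expanding $F_0$ and replacing each product $Z_{ii}^mZ_{jj}^m$ with $i\ne j$ by
\begin{align*}
P_{ij}(Z)&=\frac1{m+1}\sum_{\omega^{m+1}=1}(Z_{ii}+\omega Z_{ij})^m(Z_{jj}+\bar\omega Z_{ji})^m\\
&=\sum_{l=0}^m\binom ml^2(Z_{ii}Z_{jj})^{m-l}(Z_{ij}Z_{ji})^l.
\end{align*}
Each summand in the first line equals $\bar\omega^m\big(2(Zf)_i(Zf)_j\big)^m$ for $f=(e_i+\omega e_j)/\sqrt2$. So $F$ has the required form, and $|P_{ij}|\le1$ on contractions. Moreover,
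\[
|P_{ij}(Z)-Z_{ii}^mZ_{jj}^m|\le2m^2|Z_{ij}Z_{ji}|.
\]
This follows from the second line if $m^2|Z_{ij}Z_{ji}|\le1$, and from $|P_{ij}|\le1$ otherwise. Therefore
\[
|F(Z)-F_0(Z)|\le\frac18\sum_iv_i^2\sum_{j\ne i}|Z_{ij}|^2\le\frac18\sum_iv_i^2(1-|Z_{ii}|^2)\le\frac14\sum_iv_i^2\re y_i,
\]
which proves (1).

For (2), choose $\theta_i\in(0,\pi/2]$ with $\sin\theta_i=2^{-K}/v_i$, and put $h_i=e^{\ii\theta_i}-1$. Take $Z_1=I+\diag(h)$, $Z_2=\overline{Z_1}$ and $Z_3=\dots=Z_d=I$. The polynomials $F$ and $F_0$ agree on diagonal matrices, and only two arguments differ from $I$. Hence
\[
\check F(Z_1,\dots,Z_d)=\frac{2m}d\sum_iv_i^2\re h_i+\frac{m(m-1)\sum_iv_i^2|h_i|^2+\frac18|\sum_iv_ih_i|^2}{d(d-1)}.
\]
Since $\re h_i\ge-\sin^2\theta_i$ and $\sum_iv_i\im h_i=N2^{-K}$, this is at least
\[
4^{-K}\frac{mN}d\Big(\frac{mK}{8d}-2\Big)\ge4^{-K}.\qedhere
\]
\end{proof}

We now use the Naimark dilation of the vectors $f_l$. Let $J\in\CC^{r\times N}$ be the isometry with $J^*e_l=\sqrt\eta f_l$, and put
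\[
\Pi=JJ^*,\qquad A=I-\Pi,\qquad\alpha=1-\eta,\qquad P_0(x)=\sum_{k=1}^r(Ax)_k^d.
\]
Then $A$ is a projection with $A_{ll}=\alpha$ and $|A_{kl}|\le\eta$ for $k\ne l$.

\begin{lemma}\label{lem:base}
Let $X\in\CC^{r\times r}$ be unitary. After permuting its columns and changing their phases, we have
\[
\sum_l|P_0(Xe_l)|^2\le r\alpha^{2d}-\tfrac18\|AX-A\|_F^2+O_*(2^{-d/2}).
\]
\end{lemma}
\begin{proof}
Put $Y=AX$. Its entries of squared modulus greater than $1/2$ lie in distinct rows and columns. Move them to the diagonal, and choose phases so that $Y_{ll}\ge0$. Then $|P_0(Xe_l)|\le Y_{ll}^d+2^{1-d/2}$. Put $w_l=\alpha-Y_{ll}\ge-\eta$ and
\[
\Theta=\sum_lw_l=\tfrac12\|Y-A\|_F^2.
\]
It suffices to prove $\sum_lY_{ll}^{2d}\le r\alpha^{2d}-\Theta/4$.

Let $\delta=d^{-3}$, let $\mathcal G=\{l:w_l\le\delta\}$, and let $\mathcal B$ be its complement. Write $\Theta_{\mathcal G}$ and $\Theta_{\mathcal B}$ for the corresponding sums of the $w_l$. Use Taylor's formula on $\mathcal G$, and use $Y_{ll}^{2d}\le\alpha^{2d-1}Y_{ll}$ on $\mathcal B$. This gives
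\begin{equation}\label{eq:taylor}
\sum_lY_{ll}^{2d}\le r\alpha^{2d}-2d\alpha^{2d-1}\Theta_{\mathcal G}-\tfrac12\Theta_{\mathcal B}+2d^2\sum_{l\in\mathcal G}w_l^2.
\end{equation}

For the linear terms, note that
\[
\sum_{l\in\mathcal G}Y_{ll}=\tr(E_{\mathcal G}AX)\le\|E_{\mathcal G}AE_{\mathcal G}\|_1+\|E_{\mathcal G}\Pi E_{\mathcal B}\|_1\le\alpha|\mathcal G|+\sqrt\eta\,|\mathcal B|.
\]
Thus $\Theta_{\mathcal G}\ge-\sqrt\eta\,\Theta_{\mathcal B}/\delta\ge-d^{-2}\Theta_{\mathcal B}$, and so $\Theta_{\mathcal B}\le2\Theta$. It follows that $2d\alpha^{2d-1}\Theta_{\mathcal G}+\frac12\Theta_{\mathcal B}\ge(\frac12-\frac4d)\Theta$.

For the quadratic term, put $\Pi'=X^*\Pi X=I-Y^*Y$. Then $\|\Pi'-\Pi\|_F^2\le4\|Y-A\|_F^2=8\Theta$, and
\[
2w_l=|(Y-A)e_l|^2+|\Pi'e_l|^2-|\Pi e_l|^2.
\]
For $l\in\mathcal G$, this gives $|(Y-A)e_l|^2\le3\delta$. Also $|\Pi'e_l|^2\le1-Y_{ll}^2\le4\delta$. Hence
\[
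2|w_l|\le\sqrt{3\delta}\,|(Y-A)e_l|+3\sqrt\delta\,|(\Pi'-\Pi)e_l|,
\]
and $\sum_{l\in\mathcal G}w_l^2\le39\delta\Theta$. Substituting both estimates in Equation~\eqref{eq:taylor} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the homogeneous polynomial
\[
P_1(x)=\sum_k(Ax)_k^d\;G_k\Big(\frac{\alpha J^*x}{\sqrt\eta\,(Ax)_k}\Big).
\]
For $0<\tau\le1$, let $T$ be the symmetric tensor with $T(x,\dots,x)=P_0(x)+\tau P_1(x)$. Both $P_0$ and $P_1$ are linear combinations of products of $d$ linear forms of norm at most one, with total absolute coefficient sum $O_*(1)$. So their values and Lipschitz constants on the unit ball are $O_*(1)$. Each product in the $k$th summand contains at least $d-2m$ factors $(Ax)_k$.

For contractions $Z_j$, put $X_j=A+JZ_jJ^*$. Then $AX_je_l=Ae_l$ and $J^*X_je_l=\sqrt\eta Z_jf_l$. On the vectors $X_1e_l,\dots,X_de_l$, the summands with $k\ne l$ contribute $O_*(\eta^{d-2m})=O_*(2^{-d})$. Up to this error, the multilinear forms of $P_0$ and $P_1$ therefore take the values
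\begin{equation}\label{eq:face}
\alpha^d\qquad\text{and}\qquad\alpha^d\check G_l(Z_1f_l,\dots,Z_df_l).
\end{equation}
With the unitaries $Z_j$ from Lemma~\ref{lem:gadget}(2), the $X_j$ are unitary. Since $2\alpha^{2d}\ge1$, we get
\begin{equation}\label{eq:nonsym}
\|T\|_{\CON_r}^2\ge r\alpha^{2d}+\tau4^{-K}-O_*(\tau^2+2^{-d}).
\end{equation}

Now let $X$ be any unitary matrix, normalized as in Lemma~\ref{lem:base}; this does not change its symmetric gain. Put $\Lambda=\|AX-A\|_F$, $Z=J^*XJ$ and $X'=A+JZJ^*$. We have $X-X'=(AX-A)+\Pi XA$. Unitarity gives $\|\Pi XA\|_F=\|AX\Pi\|_F\le\Lambda$, so $\|X-X'\|_F\le2\Lambda$. By the Lipschitz bounds and Equation~\eqref{eq:face},
\[
\sum_l\overline{P_0(Xe_l)}\,P_1(Xe_l)=\alpha^{2d}F(Z)+O_*(\Lambda+2^{-d}).
\]
Lemmas~\ref{lem:gadget}(1) and~\ref{lem:base} now give
\[
\sum_l|T(Xe_l,\dots,Xe_l)|^2\le r\alpha^{2d}-\Lambda^2/8+O_*(\tau\Lambda+\tau^2+2^{-d/2}).
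\]
Maximizing over $\Lambda\ge0$, we obtain
\begin{equation}\label{eq:sym}
\|T\|_{\CON_r,\mathrm{sym}}^2\le r\alpha^{2d}+O_*(\tau^2+2^{-d/2}).
\end{equation}

Choose $\tau=4^{-K}d^{-C_1m}$, with $C_1$ a sufficiently large absolute constant. Both $K$ and $m\log d$ are $O(\sqrt{d\log d})$. So the error terms in Equations~\eqref{eq:nonsym} and~\eqref{eq:sym} add up to at most $\tau4^{-K}/2$ for large $d$. The symmetric gain is at most $2r$, and the ratio of the two gains is therefore at least
\[
1+\frac{\tau4^{-K}}{4r}\ge1+e^{-C\sqrt{d\log d}}.\qedhere
\]
\end{proof}

\section{Conclusions}
For complex symmetric tensors of sufficiently high order $d$, an optimal completely orthogonal approximation need not be symmetric. The worst-case relative loss in gain from imposing symmetry, over all ranks and mode sizes, is $\exp(-\Theta(\sqrt{d\log d}))$. Algorithms that optimize over a single unitary matrix thus solve a problem whose optimal gain is almost that of the unrestricted problem.

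The results concern exact optimizers and do not provide an algorithm for finding them. We have not optimized the constants, and the theorems make no claim for small $d$ or over $\mathbb R$. The proofs also leave open the least rank, as a function of $d$, at which exact symmetry fails over $\CC$. Theorem~\ref{thm:lower} shows that this rank is at most polynomial in $d$.

\end{document}
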